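\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{An exact method and ETH-tight lower bounds for multiple hyperparameter selection in support vector classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector classification (SVC) with feature selection has a regularization hyperparameter and one bound per feature. Choosing them by cross-validation is a bilevel problem, for which existing relaxation methods guarantee stationarity only. This paper studies the worst-case cost of a global solution. For $m$ data points, $n$ features, $K$ folds and $p$ tuned hyperparameters, we give an exact method that takes time $m^{O(n\min\{K,p\})}$ times a polynomial in the input length. Our main result is that, under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor, for all sufficiently large $n$ and all $K$ and $p$. The folds therefore multiply the exponent of the running time. For leave-one-out cross-validation with no limit on $p$, the exponent is of order $n^2$. Under Gap-ETH, it stays of this order even if one only has to tell an optimal leave-one-out error of $0$ from one of at least $1-\varepsilon$, for fixed $\varepsilon>0$. Without any hypothesis, for fixed $K\le p$ and $n\ge K+7$, the largest possible number of connected components of the solution set is $m^{Kn-O(K^2)}$. The lower bounds come from synthetic datasets on which the fold that is left out determines which function of the hyperparameters the classifier computes.
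\end{abstract}

\section{Introduction}

A support vector classifier is trained by solving a convex quadratic program, but its quality depends on hyperparameters that this program takes as given. When the regularization hyperparameter $C$ is the only one, it can be chosen on a grid or by following the solution path \cite{hastie}. When every feature has its own hyperparameter, a grid has exponentially many points, and local methods are used instead \cite{chapelle}.

Bilevel optimization gives a systematic framework for such methods \cite{bennett,kunapuli}. The upper level minimizes the cross-validation error, and the lower level has one training problem per fold. Replacing these problems by their optimality conditions leads to a mathematical program with equilibrium constraints (MPEC), to which the relaxation of Scholtes \cite{scholtes} applies. Constraint qualifications for this approach to support vector classification (SVC) are studied in \cite{li2022,li2025}.

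Qian, Li and Zemkoho \cite{qian} consider the model of Kunapuli et al.\ \cite{kunapuli}, in which $C$ is tuned together with a bound on each weight. They aim to overcome the curse of dimensionality of grid search. They give conditions for a constraint qualification and an LP--Newton-based relaxation method whose limit points are C-stationary under these conditions. This leaves open the cost of the global problem.

Several hardness results bear on this question. The solution path of SVC can be exponentially long \cite{gjm}. Tuning one Lasso penalty on a validation set is NP-hard \cite{sharma}. So are bilevel linear programming with one upper-level variable \cite{sugishita} and the tuning of feature-wise penalties under a cardinality constraint \cite{cervinka}. Bilevel linear programs can be solved in polynomial time for a fixed number of lower-level variables \cite{deng}, but they are W[P]-complete in this parameter \cite{param}. Minimizing the number of errors on $m$ points over \emph{all} linear classifiers in $\mathbb R^n$ takes time $m^{n+O(1)}$, and an exponent linear in $n$ is necessary under the Exponential Time Hypothesis (ETH) \cite{gkr}; see also \cite{mop}.

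These lower bounds do not measure the effect of the number $K$ of folds. Since the $K$ classifiers share their hyperparameters and most of their data, one might expect the folds to cost a factor $K$ only. We therefore ask two questions. (a) What is the best exponent of the running time, as a function of the numbers of features, folds and tuned hyperparameters? (b) Does the exponent drop if the cross-validation error only has to be approximated?

Let $p$ be the number of tuned hyperparameters. Our contributions are the following.

First, we answer (a) up to a constant factor. An enumeration method solves every instance with exponent $O(n\min\{K,p\})$ (Theorem~\ref{thm:alg}). Under ETH, an exponent of this order is necessary for all sufficiently large $n$, all $K$ and all $p$ (Theorem~\ref{thm:eth}). For leave-one-out cross-validation with no limit on $p$, the exponent is thus \emph{quadratic} in the number of features. To our knowledge, no lower bound on the exponent that grows with $K$, or faster than $n$, was known.

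Second, we answer (b) in the negative for leave-one-out cross-validation, under Gap-ETH. For fixed $\varepsilon>0$ and large $n$, an exponent of order $np$ is needed to tell optimal error $0$ from optimal error at least $1-\varepsilon$. This holds even when all numbers in the input have $O(\log m)$ bits (Theorem~\ref{thm:gap}).

Third, we show unconditionally that the same product appears in the geometry of the problem. For fixed $K\le p$ and $n\ge K+7$, the solution set has $O(m^{Kn})$ connected components and can have $\Omega(m^{K(n-K-6)})$ of them (Theorems~\ref{thm:alg} and~\ref{thm:comp}).

All the lower bounds follow from one structural result, Theorem~\ref{thm:real}. It provides a dataset on which the trained classifier detects which fold is missing and then evaluates a circuit chosen for that fold, using one feature per gate. These datasets are synthetic. They keep $C$ and the untuned bounds fixed, and they have validation points very close to the decision boundary.

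Some ingredients come from earlier work. Order statistics minimize sums of hinge functions, as in quantile regression \cite{koenker}. Composing zigzag functions is a standard device for neural networks \cite{telgarsky}. The ternary encoding in Appendix~\ref{app:gap} and the use of separated scales in a lower-level problem appear in \cite{sugishita}. Gaining a factor of order $m$ per dimension parallels the zonotopes of \cite{rwz}. The ETH-hardness of $\nu$-SUM is due to \cite{pw}. The upper bound combines hyperplane arrangements with a standard use of Helly's theorem \cite{amenta}.

Section~\ref{sec:model} introduces the model and the structural result. Section~\ref{sec:alg} presents the exact method and counts components. Section~\ref{sec:lower} contains the complexity results. The longer proofs are in the appendices.

\medskip\noindent{\bf Notations.} We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $e_u$ is the unit vector of coordinate $u$. All input data are rational, and $L$ is the binary length of an instance. When $n$, $K$ or $p$ is declared fixed, constant factors may depend on it. Constants hidden in exponents do not.

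\section{Bilevel hyperparameter optimization for SVC}\label{sec:model}

The data are $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ for $i\in[m]$, and we put $z_i=y_ix_i$. The set $[m]$ is partitioned into $K\ge2$ folds $\mathcal N_1,\dots,\mathcal N_K$ of size $m_1=m/K$. The hyperparameter vector $\theta=(C,\overline w)$ ranges over a box
\[
\Theta=[C_{lb},C_{ub}]\times[\overline w_{lb},\overline w_{ub}]\subset\mathbb R_+^{1+n}.
\]
A hyperparameter is \emph{tuned} if its interval has positive length. The classifier of fold $t$ is the unique solution
\begin{equation}\label{eq:lower}
w^t(\theta)=\operatorname*{argmin}_{-\overline w\le w\le\overline w}\ \frac12\|w\|^2+C\sum_{i\notin\mathcal N_t}(1-z_i^\top w)_+ .
\end{equation}
The \emph{score} of a point $i\in\mathcal N_t$ is $z_i^\top w^t(\theta)$. The problem of \cite{kunapuli,qian} is
\begin{equation}\label{eq:P}\tag{P}
E^*=\min_{\theta\in\Theta}E(\theta),\qquad
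E(\theta)=\frac1m\sum_{t=1}^K\bigl|\{i\in\mathcal N_t: z_i^\top w^t(\theta)<0\}\bigr| .
\end{equation}
We make no nondegeneracy assumption on the data.

For $1\le p\le n+1$, let $\mathcal P(n,K,p)$ be the class of instances with $n$ features, $K$ folds and at most $p$ tuned hyperparameters. The symbol $K=\infty$ denotes leave-one-out cross-validation, where every point is a fold. Throughout,
\[
\kappa=\min\{K,p\}.
\]
Adding zero features with fixed bounds does not change an instance.

Only the vectors $z_i$ enter \eqref{eq:P}. Our constructions specify these vectors, and any class labels can then be used. A constant bias component, as in \cite{qian}, can be appended as one more feature whose bound is zero.

The next definition describes the computations that \eqref{eq:lower} can carry out.

\begin{definition}\label{def:circuit}
A \emph{circuit} with $p$ variables and $k$ addresses consists of nodes $u$ with integer levels $h(u)\ge0$. There are $p+2$ nodes of level $0$. Their values are the constant $1$, an \emph{address} $c\in[k]$, and variables $\xi_1,\dots,\xi_p\in[0,1]$.

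Every other node $v$ is a \emph{gate}. It has a rank $q_v\ge1$ and a list of at least $q_v$ linear forms, with integer coefficients, in the nodes of lower level. Its value is the $q_v$-th largest of the values of these forms. One gate is the output, and its value is denoted by $F(c,\xi)$.

The \emph{height} is an integer $A\ge1$ that bounds the $\ell_1$-norm of the coefficients of every form. The \emph{reach} is an integer $R\ge1$ that bounds $h(v)-h(u)$ whenever $u$ occurs in a form of $v$.
\end{definition}

Maxima, minima and copies are special gates. The following result is proved in Appendix~\ref{app:real}.

\begin{theorem}\label{thm:real}
Consider a circuit with $p$ variables, $k$ addresses, $g$ gates, $\Phi$ forms in total, height $A$ and reach $R$. There is an integer $J$ with $\Phi+k\le J\le3\Phi+k+p+1$ for which the following holds. Choose one of two layouts:
\begin{itemize}
\item[(i)] $K\ge2$, $m_1>J$, and each fold consists of $J$ \emph{auxiliary points} and $m_1-J$ \emph{probes};
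\item[(ii)] leave-one-out, with $J$ auxiliary points and $m-J\ge2$ probes.
\end{itemize}
Assign an address $c(t)\in[k]$ to every fold $t$ that contains a probe, and let $\delta=1/(16m^2A)$.

Then there is an instance of \eqref{eq:P} with this layout, with $n=g+p+3$ features and with $\|z_i\|\le1$, whose tuned hyperparameters are $p$ feature bounds $\delta\xi_1,\dots,\delta\xi_p$. For every $\xi\in[0,1]^p$,
\begin{itemize}
\item[(a)] every auxiliary point has score at least $1/4$;
\item[(b)] every probe in fold $t$ has score $\delta^{2h+2}F(c(t),\xi)$, where $h$ is the level of the output.
\end{itemize}
All numbers in the instance lie in $[-16,16]$ and have a common denominator of size $(mA)^{O(R)}$. For fixed $n$, the instance is computed in time $m\log^{O(1)}(mA)$.
\end{theorem}

Two lemmas make circuits easy to build. The first lets a gate depend freely on the address. It uses a node of value $c^2$, which one gate provides:
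\begin{equation}\label{eq:square}
c^2=\max_{c'\in[k]}\,(2c'c-c'^2).
\end{equation}

\begin{lemma}\label{lem:select}
Suppose that nodes of values $1$, $c$ and $c^2$ are available. For each $c'\in[k]$, let $\mathcal F_{c'}$ be a list of at least $q$ forms. Let $\Lambda$ be an integer such that all these forms have absolute value at most $\Lambda/2$ for all $(c,\xi)$. Then the gate of rank $q$ with the forms
\[
f-\Lambda(c^2-2c'c+c'^2),\qquad c'\in[k],\ f\in\mathcal F_{c'},
\]
returns the $q$-th largest value of the list $\mathcal F_c$.
\end{lemma}

\begin{proof}
The forms with $c'=c$ keep their values, which are at least $-\Lambda/2$. All other forms have values at most $\Lambda/2-\Lambda$.
\end{proof}

The second lemma shows that one gate computes a zigzag with many pieces. Let $Z(x)$ be the distance from $x$ to the nearest even integer. Since $Z(x)\equiv\pm x\pmod 2$,
\begin{equation}\label{eq:compose}
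Z(PZ(x))=Z(Px)\quad\text{for every integer }P.
\end{equation}
Put $\ell_i(x)=x-i$ for even $i$ and $\ell_i(x)=i+1-x$ for odd $i$.

\begin{lemma}\label{lem:zigzag}
Let $Q\ge2$ and $0\le i<Q$ be integers, and let $x\in[i,i+1]$. Then $\ell_i(x)=Z(x)\in[0,1]$. Exactly $\lfloor Q/2\rfloor$ of the values $\ell_j(x)$ with $0\le j<Q$ and $j\ne i$ are at least $1$, and the others are at most $0$. Hence, on $[0,Q]$, the function $Z$ is the $(\lfloor Q/2\rfloor+1)$-th largest of $\ell_0,\dots,\ell_{Q-1}$.
\end{lemma}

\begin{proof}
We have $\ell_j(x)\ge1$ for the $\lceil i/2\rceil$ even indices $j<i$ and for the $\lfloor Q/2\rfloor-\lceil i/2\rceil$ odd indices $j>i$. For odd $j<i$ and for even $j>i$, we have $\ell_j(x)\le0$.
\end{proof}

\section{An exact enumeration method}\label{sec:alg}

The method covers $\Theta$, for each fold, by convex regions on which the optimality conditions of \eqref{eq:lower} are linear. These conditions say that $w=w^t(\theta)$ if and only if $w$ is the projection onto $[-\overline w,\overline w]$ of a vector
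\[
u=\sum_{i\notin\mathcal N_t}\alpha_iz_i,
\]
where $0\le\alpha_i\le C$, with $\alpha_i=0$ if $z_i^\top w>1$ and $\alpha_i=C$ if $z_i^\top w<1$.

Let $\Sigma_t\subset\{-,0,+\}^m$ be the set of sign vectors taken on $\mathbb R^n$ by the affine functions $z_i^\top w-1$ for $i\notin\mathcal N_t$ and $z_i^\top w$ for $i\in\mathcal N_t$. For $\sigma\in\Sigma_t$ and $\pi\in\{-,0,+\}^n$, let $\mathcal R_t(\sigma,\pi)$ be the set of $\theta\in\Theta$ for which the following system has a solution $(w,\alpha)$:
\begin{equation}\label{eq:piece}
\begin{array}{ll}
z_i^\top w\ge1,\ \ \alpha_i=0 & (i\notin\mathcal N_t,\ \sigma_i=+),\\
z_i^\top w=1,\ \ 0\le\alpha_i\le C & (i\notin\mathcal N_t,\ \sigma_i=0),\\
z_i^\top w\le1,\ \ \alpha_i=C & (i\notin\mathcal N_t,\ \sigma_i=-),\\
z_i^\top w\ge0 & (i\in\mathcal N_t,\ \sigma_i\ne-),\\
w_j=\overline w_j\le u_j & (\pi_j=+),\\
-\overline w_j\le w_j=u_j\le\overline w_j & (\pi_j=0),\\
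w_j=-\overline w_j\ge u_j & (\pi_j=-).
\end{array}
\end{equation}
The system is linear in $(\theta,w,\alpha)$, so $\mathcal R_t(\sigma,\pi)$ is a polytope. Every solution satisfies $w=w^t(\theta)$.

\begin{algorithm}\label{alg}
The input is an instance with at most $p$ tuned hyperparameters, where $p\ge1$.
\begin{enumerate}
\item Compute $\Sigma_1,\dots,\Sigma_K$.
\item For every set of $\kappa$ folds and every choice of one region $\mathcal R_t(\sigma,\pi)$ for each of them, intersect the chosen regions. If the intersection is nonempty, record its lexicographically smallest point as a \emph{candidate}.
\item Return a candidate with the smallest value of $E$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} produces at most $\binom K\kappa(9m)^{n\kappa}$ candidates, and every connected component of the solution set of \eqref{eq:P} contains one. It returns a global solution in time $\binom K\kappa(9m)^{n\kappa}L^{O(1)}$. Here $K=m$ for leave-one-out cross-validation.
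\end{theorem}

\begin{proof}
Let $f(m,n)$ be the largest number of sign vectors of $m$ affine functions on $\mathbb R^n$. Adding one function at a time gives $f(m,n)\le f(m-1,n)+2f(m-1,n-1)$. Hence $f(m,n)\le(2m+1)^n$, and each fold has at most $(9m)^n$ regions.

The same incremental procedure lists $\Sigma_t$, with one linear feasibility test per extension of a sign vector. A candidate is found by a sequence of linear programs over the systems \eqref{eq:piece}. It is the projection of a vertex, so it has polynomial length. Evaluating $E$ requires $K$ convex quadratic programs, which are solvable exactly in polynomial time \cite{ktk}. This proves the bounds on the number of candidates and on the time.

Let $\theta^*$ be a solution. For each $t$, take the sign vector of $w^t(\theta^*)$ and a pattern $\pi$ that fits its optimality conditions. This gives a region $\mathcal R_t$ containing $\theta^*$. On $\mathcal R=\bigcap_t\mathcal R_t$, every score that is nonnegative at $\theta^*$ stays nonnegative. Thus $\mathcal R$ is a convex set of solutions. It suffices to show that its lexicographic minimum $\theta^\circ$ is a candidate.

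This is clear if $K\le p$. Otherwise, let $\mathcal H$ be the convex set of points of $\Theta$ that are lexicographically smaller than $\theta^\circ$. The sets $\mathcal H,\mathcal R_1,\dots,\mathcal R_K$ lie in an affine space of dimension at most $p$ and have empty intersection. By Helly's theorem, some $p+1$ of them have empty intersection. One of these is $\mathcal H$, because $\mathcal R\neq\emptyset$. So $\theta^\circ$ is the lexicographic minimum of the intersection of the other $p$.
\end{proof}

The next result shows that, for fixed $K\le p$, the leading term $Kn$ of the exponent in this count cannot be lowered.

\begin{theorem}\label{thm:comp}
Fix $n$, $p$, $K\in\{2,3,\dots,\infty\}$ and an integer $k$ with $1\le k\le\min\{K,p,n-7\}$. For every sufficiently large $m$, divisible by $K$ if $K$ is finite, some instance in $\mathcal P(n,K,p)$ with $m$ points has a solution set with $\Omega(m^{k(n-k-6)})$ connected components.
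\end{theorem}

\begin{proof}
Let $d=n-k-6$. Take a circuit with $k$ variables, $k$ addresses and the $d+3$ gates
\[
c^2,\qquad r_0=\xi_c,\qquad r_h=Z(Qr_{h-1})\quad(h\in[d]),\qquad F=2r_d-1 .
\]
They are provided by \eqref{eq:square} and Lemmas~\ref{lem:select} and~\ref{lem:zigzag}, with $\Phi=dQ+2k+1$ forms. By \eqref{eq:compose}, $F(c,\xi)=2Z(Q^d\xi_c)-1$.

We can choose $Q=\Omega(m)$ so that Theorem~\ref{thm:real} applies with $m$ points and every address is used. The instance has $(d+3)+k+3=n$ features. Its error is zero exactly when $Z(Q^d\xi_c)\ge1/2$ for all $c\in[k]$. This set has $\lceil Q^d/2\rceil^k$ components.
\end{proof}

\begin{example}
For three folds, as in the experiments of \cite{qian}, and fixed $n\ge10$, the largest number of components is between $\Omega(m^{3n-27})$ and $O(m^{3n})$. For leave-one-out cross-validation, the choice $k=\lfloor(n-6)/2\rfloor$ gives $\Omega(m^{\lfloor(n-6)^2/4\rfloor})$ components.
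\end{example}

\section{Complexity results}\label{sec:lower}

An algorithm need not visit every component. To bound the running time of all algorithms, we use two standard hypotheses.

\begin{assumption}[ETH \cite{ipz}]
There is $s>0$ such that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{sN})$.
\end{assumption}

\begin{assumption}[Gap-ETH \cite{dinur,mr}]\label{ass:gap}
There are $s,\eta,\Delta>0$ such that, for 3-CNF formulas with $N$ variables and at most $\Delta N$ clauses, no algorithm with time $O(2^{sN})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses.
\end{assumption}

In the $\nu$-SUM problem, one is given $\nu$ lists of integers and asks for one entry from each list such that the chosen entries sum to zero. The following unconditional reduction lets each of $k$ addresses handle $d$ lists. It uses $O(k+d)$ features for $kd$ lists. The proof is in Appendix~\ref{app:sum}.

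\begin{proposition}\label{prop:sum}
Fix $k,d\ge1$ and $K\in\{2,3,\dots,\infty\}$ with $K\ge k$. Consider an instance of $kd$-SUM with lists of $Q\ge2$ integers of absolute value at most an integer $U\ge1$. In time $Q\log^{O(1)}(QU)$, one can construct an instance in $\mathcal P(2k+2d+5,\,K,\,2k-1)$ with $m=O(Q)$ and $L=O(Q\log(QU))$ such that $E^*=0$ if a zero sum exists, and $E^*\ge1/(4k)$ otherwise.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:eth}
Assume ETH. There are constants $\gamma>0$ and $n_0$ such that, for all fixed $n\ge n_0$, $K\in\{2,3,\dots,\infty\}$ and $1\le p\le n+1$, no algorithm with time
\[
O\bigl(L^{\gamma\, n\min\{K,p\}}\bigr)
\]
distinguishes $E^*=0$ from $E^*\ge1/(4\kappa)$ on $\mathcal P(n,K,p)$. Hence the exponent of Algorithm~\ref{alg} is optimal up to a constant factor for these $n$, $K$ and $p$.
\end{theorem}

\begin{proof}
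By the sparsification lemma \cite{ipz} and the textbook reduction from 3-SAT to Subset Sum \cite{clrs}, ETH gives a constant $s_0>0$ such that Subset Sum with $N$ numbers of $O(N)$ bits cannot be solved in time $O(2^{s_0N})$. Let $\gamma=s_0/26$ and $n_0=\max\{60,1/\gamma\}$. Put
\[
k=\min\{K,\lceil p/2\rceil,\lfloor n/4\rfloor\},\qquad d=\lfloor(n-5)/2\rfloor-k .
\]
Then $\kappa/5\le k\le\kappa$, $d\ge n/5$, $2k-1\le p$ and $2k+2d+5\le n$.

Split the $N$ numbers evenly into $kd$ groups, and list the subset sums of each group. Subtract the target from all entries of one list. After repeating entries if necessary, we have an instance of $kd$-SUM with $Q=2^{\lceil N/(kd)\rceil}$ and $\log U=O(N)$. Apply Proposition~\ref{prop:sum} and add zero features.

An algorithm with exponent $e=\gamma n\kappa\ge1$ would now solve Subset Sum in time $2^{eN/(kd)}$ times a polynomial in $N$. Since $e/(kd)\le25s_0/26$, this is a contradiction.
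\end{proof}

Proposition~\ref{prop:sum} also gives an explicit constant. Take $K$ finite, $k=K$ and $p\ge2K-1$. An algorithm for $\mathcal P(n,K,p)$ that computes $E^*$ with an exponent $e$ satisfying
\[
1\le e<K(n-2K-6)/4
\]
would solve $\nu$-SUM, for $\nu=K(\lfloor(n-5)/2\rfloor-K)$, with an exponent below $\nu/2$. It would therefore beat the meet-in-the-middle method.

In Theorem~\ref{thm:eth} with finite $K$, the reduction chooses the partition into folds. Leave-one-out cross-validation leaves no such choice. For it, we obtain an almost maximal gap, with short numbers. The proof is in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
Assume Gap-ETH, and let $0<\varepsilon<1$. There are $\gamma_\varepsilon>0$ and $n_\varepsilon$ such that, for all fixed $n\ge n_\varepsilon$ and $1\le p\le n+1$, no algorithm with time $O(L^{\gamma_\varepsilon np})$ distinguishes $E^*=0$ from $E^*\ge1-\varepsilon$ on $\mathcal P(n,\infty,p)$.

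This holds even for instances with $\|x_i\|\le1$ whose numbers lie in $[-16,16]$ and have a common denominator at most $m^{O(1)}$, with an absolute constant in the exponent.
\end{theorem}

In both reductions, the instances with $E^*=0$ have a solution at which all scores are strictly positive. So both theorems remain true if points on the decision boundary are counted as errors.

Since $E(\theta)$ can be evaluated in polynomial time, the theorems also apply, with adjusted constants, to methods that only return hyperparameters. For instance, under Gap-ETH, an exponent of order $n^2$ is needed to guarantee a leave-one-out error below $99\%$ on all instances where error zero is attainable.

\section{Conclusions}

Under ETH, and for sufficiently large $n$, the best exponent for the global solution of \eqref{eq:P} is of order $n\min\{K,p\}$. The worst-case curse of dimensionality grows with the number of folds until this number reaches the number of tuned hyperparameters. For leave-one-out cross-validation, under Gap-ETH, approximating the error does not change the order of the exponent.

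Our lower bounds do not address typical data, or versions of the problem that require a margin on the validation points. Two questions remain open. One is the best constant in the exponent of the running time. The other is whether the gap $1/(4\kappa)$ in Theorem~\ref{thm:eth} can be replaced by an absolute constant when $K$ is of order $n$.

\begin{thebibliography}{99}\small
\bibitem{hastie} Hastie, T., Rosset, S., Tibshirani, R., Zhu, J.: The entire regularization path for the support vector machine. J. Mach. Learn. Res. 5, 1391--1415 (2004)
\bibitem{chapelle} Chapelle, O., Vapnik, V., Bousquet, O., Mukherjee, S.: Choosing multiple parameters for support vector machines. Mach. Learn. 46, 131--159 (2002)
\bibitem{bennett} Bennett, K.P., Hu, J., Ji, X., Kunapuli, G., Pang, J.-S.: Model selection via bilevel optimization. In: IJCNN, pp. 1922--1929 (2006)
\bibitem{kunapuli} Kunapuli, G., Bennett, K.P., Hu, J., Pang, J.-S.: Classification model selection via bilevel programming. Optim. Methods Softw. 23, 475--489 (2008)
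\bibitem{scholtes} Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. 11, 918--936 (2001)
\bibitem{li2022} Li, Q., Li, Z., Zemkoho, A.: Bilevel hyperparameter optimization for support vector classification: theoretical analysis and a solution method. Math. Methods Oper. Res. 96, 315--350 (2022)
\bibitem{li2025} Li, J., Li, Q., Zemkoho, A.: On constraint qualifications for MPECs with applications to bilevel hyperparameter optimization for machine learning. arXiv:2508.12850
\bibitem{qian} Qian, Y., Li, Q., Zemkoho, A.: Global relaxation-based LP--Newton method for multiple hyperparameter selection in support vector classification with feature selection. arXiv:2312.10848
\bibitem{gjm} G\"artner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. 3, 168--195 (2012)
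\bibitem{sharma} Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887
\bibitem{sugishita} Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126
\bibitem{cervinka} \v Cervinka, M.: Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: optimal value and local minimizers. arXiv:2612.50552
\bibitem{deng} Deng, X.: Complexity issues in bilevel linear programming. In: Multilevel Optimization: Algorithms and Applications, pp. 149--164. Kluwer (1998)
\bibitem{param} Parameterized complexity of bilevel linear optimization. Preprint, arXiv:2612.28938
\bibitem{gkr} Giannopoulos, P., Knauer, C., Rote, G.: The parameterized complexity of some geometric problems in unbounded dimension. In: IWPEC, pp. 198--209 (2009)
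\bibitem{mop} Munteanu, A., Omlor, S., Phillips, J.M.: Hardness of high-dimensional linear classification. arXiv:2603.19061
\bibitem{koenker} Koenker, R., Bassett, G.: Regression quantiles. Econometrica 46, 33--50 (1978)
\bibitem{telgarsky} Telgarsky, M.: Benefits of depth in neural networks. In: COLT, pp. 1517--1539 (2016)
\bibitem{rwz} R\"orig, T., Witte, N., Ziegler, G.M.: Zonotopes with large 2D-cuts. Discrete Comput. Geom. 42, 527--541 (2009)
\bibitem{pw} P\u atra\c scu, M., Williams, R.: On the possibility of faster SAT algorithms. In: SODA, pp. 1065--1075 (2010)
\bibitem{amenta} Amenta, N.: Helly-type theorems and generalized linear programming. Discrete Comput. Geom. 12, 241--261 (1994)
\bibitem{ktk} Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20(5), 223--228 (1980)
\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 512--530 (2001)
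\bibitem{dinur} Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
\bibitem{mr} Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)
\bibitem{clrs} Cormen, T.H., Leiserson, C.E., Rivest, R.L., Stein, C.: Introduction to Algorithms, 3rd edn., Section 34.5.5. MIT Press (2009)
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

We first describe the instance. There is one feature for each node and one extra feature, numbered $0$. Write $\mathrm{ad}$ for the address node and $\mathrm{out}$ for the output. Let $\mu=K-1$ in layout (i) and $\mu=1$ in layout (ii), and fix $C=16/\mu$.

The bound of feature $0$ is $2$, and the bound of the constant node is $\delta$. The bound of the $j$-th variable node is the tuned value $\delta\xi_j$. The address node and all gates have bound $1$.

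The auxiliary points form the following multiset $\mathcal S$.
\begin{itemize}
\item[(S1)] For the constant node and each variable node $u$, the point $\frac14e_0+\frac14e_u$.
\item[(S2)] For each gate $v$, $2q_v-1$ copies of $\frac14e_0-\frac14e_v$.
\item[(S3)] For each gate $v$ and each of its forms, with coefficients $(a_u)$, the point
\[
\tfrac12e_0+\tfrac12\Bigl(e_v-\sum_u a_u\,\delta^{2(h(v)-h(u))}e_u\Bigr).
\]
\item[(S4)] For each $c'\in[k]$, the point $\frac12(1-\delta^2c')e_0+\delta e_{\mathrm{ad}}$.
\end{itemize}
The number $J=|\mathcal S|$ satisfies the stated inequalities. In particular, $k<m$. In layout (i), each fold contains one copy of $\mathcal S$. In layout (ii), the dataset contains one copy.

Let $\mathcal T$ be the set of folds that contain a probe, so $|\mathcal T|\ge2$. For $t\in\mathcal T$, the training set consists of exactly $\mu$ copies of $\mathcal S$ and the probes of the other folds. Each member of $\mathcal S$ then has total weight $C\mu=16$ in \eqref{eq:lower}. For $t\in\mathcal T$, define
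\[
\varphi_t=\delta\bigl(c(t)-16(k-c(t))-8\bigr),\qquad
\tau_t=\frac1C\Bigl(\frac1{|\mathcal T|-1}\sum_{t'\in\mathcal T}\varphi_{t'}-\varphi_t\Bigr).
\]
Since $|\varphi_t|\le16k\delta$, we have
\begin{equation}\label{eq:tags}
C\sum_{t'\in\mathcal T\setminus\{t\}}\tau_{t'}=\varphi_t,\qquad
|\tau_t|\le3k\mu\delta\le\tfrac3{16}.
\end{equation}
One probe of fold $t$ is
\[
\delta e_{\mathrm{out}}+\tau_t\bigl(e_{\mathrm{ad}}-\tfrac12\delta c(t)e_0\bigr),
\]
and its other probes are $\delta e_{\mathrm{out}}$.

All these vectors have norm at most $1$. A common denominator of the data is $32\mu(|\mathcal T|-1)\delta^{-2R}$. The formulas also give the stated construction time.

\begin{proof}
Fix $\xi$ and a fold $t$, and let $w=w^t(\theta)$. Each coordinate of $w$ minimizes the objective of \eqref{eq:lower} over its interval when the other coordinates are held fixed. We use this to determine the coordinates in turn.

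On the whole feasible box, $z^\top w<1$ for the probes and for the points (S1) and (S2). Their hinge terms are therefore linear.

\medskip\noindent\emph{Step one: feature $0$.}
There are at least two points of types (S1) and (S2) in $\mathcal S$. Hence every training set contains one of them with total weight $16$, and it contributes slope $-4$ in $w_0$. All other auxiliary points contribute nonpositive slopes. The regularizer contributes at most $2$. The probes contribute at most $16m\cdot\frac3{16}\cdot\frac12\delta k<1$. The total slope is negative, so $w_0=2$.

All other coordinates of $w$ lie in $[-1,1]$. The scores of (S1) and (S2) are thus at least $1/4$. Those of (S3) are at least $(1-\delta^2A)/2$, and those of (S4) are at least $1-2\delta$. This proves (a).

From now on, let $t\in\mathcal T$ and $c=c(t)$. For a node $u$, call a hinge term \emph{foreign} if it comes from a point (S3) of a gate other than $u$, or from a probe when $u=\mathrm{out}$. The coefficient of $w_u$ is at most $\delta^2A/2\le\delta$ in absolute value in the first case, and equals $\delta$ in the second. So the foreign terms together have slope at most $16m\delta\le1$ in absolute value.

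\medskip\noindent\emph{Step two: the constant and the variables.}
For such a node $u$, the slope in $w_u$ is at most $\delta-4+1<0$ on its whole interval. Hence $w_u$ equals its upper bound, which is $\delta$ times the value of the node.

\medskip\noindent\emph{Step three: the address.}
By \eqref{eq:tags} and $w_0=2$, the objective as a function of $\omega=w_{\mathrm{ad}}$ is
\[
\tfrac12\omega^2-\varphi_t\omega+16\delta\sum_{c'=1}^k(\delta c'-\omega)_+
\]
plus foreign terms and a constant. At $\omega=\delta c$, the displayed function has right derivative
\[
\delta c-\varphi_t-16\delta(k-c)=8\delta
\]
and left derivative $-8\delta$. The foreign terms have slope at most $8mA\delta^2<8\delta$ in absolute value. By convexity, $w_{\mathrm{ad}}=\delta c$.

\medskip\noindent\emph{Step four: the gates.}
Let $v$ be a gate of rank $q$. For its $l$-th form, with coefficients $(a_{lu})$, put
\[
b_l=\sum_ua_{lu}\,\delta^{2(h(v)-h(u))}w_u .
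\]
Then $|b_l|\le\delta^2A<1$. The objective as a function of $\omega=w_v$ is
\[
8\sum_l(b_l-\omega)_++4(2q-1)\omega
\]
plus the regularizer, foreign terms and a constant.

Let $b$ be the $q$-th largest of the $b_l$. At most $q-1$ of the $b_l$ exceed $b$, and at least $q$ of them are at least $b$. So the displayed function has right derivative at least $4$ and left derivative at most $-4$ at $b$. The remaining terms have slope at most $2$ in absolute value. Hence $w_v=b$.

\medskip
By induction on the level, $w_u$ is $\delta^{2h(u)+1}$ times the value of $u$ at $(c,\xi)$, for every node $u$. Moreover, $w_{\mathrm{ad}}-\frac12\delta c\,w_0=0$. Every probe of fold $t$ therefore has score $\delta w_{\mathrm{out}}=\delta^{2h+2}F(c,\xi)$. This proves (b).
\end{proof}

\section{Proof of Proposition~\ref{prop:sum}}\label{app:sum}

Write the lists as $(a_{c,h,i})_{0\le i<Q}$, for $c\in[k]$ and $h\in[d]$. We use $k$ addresses and $2k-1$ variables. For $c\in[k]$, the variable $\xi_c$ encodes one index in each of the lists $(c,1),\dots,(c,d)$. The remaining variables encode claimed partial sums
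\[
S_c=dU(2\xi_{k+c}-1)\quad(c<k),\qquad S_k=-\sum_{c<k}S_c .
\]

Let $q=\lfloor Q/2\rfloor+1$ and $B=8UQ^d$. The gates are $c^2$, $r_0=\xi_c$, and, for $h\in[d]$,
\begin{align*}
r_h&=Z(Qr_{h-1}),\\
v_h&=\text{the $q$-th largest of }\ B\ell_i(Qr_{h-1})+a_{c,h,i},\quad 0\le i<Q .
\end{align*}
With the linear form $V=\sum_{h=1}^d(v_h-Br_h)$, the output is
\[
F=\min\bigl\{4r_d-1,\ \ 3-4r_d,\ \ 1-2k(V-S_c),\ \ 1+2k(V-S_c)\bigr\}.
\]
By \eqref{eq:square} and Lemmas~\ref{lem:select} and~\ref{lem:zigzag}, this is a circuit with $2d+3$ gates and $O(Q)$ forms. For fixed $k$ and $d$, all coefficients and values are bounded by a polynomial in $Q$ and $U$. Hence $\log A=O(\log(QU))$.

\begin{proof}
Fix $(c,\xi)$, and choose indices $i_h\in\{0,\dots,Q-1\}$ with $Qr_{h-1}\in[i_h,i_h+1]$. We claim that
\begin{equation}\label{eq:lookup}
r_d\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad V=\sum_{h=1}^da_{c,h,i_h}.
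\end{equation}
The map $r\mapsto Z(Qr)$ is $Q$-Lipschitz and sends $\{0,1\}$ into $\{0,1\}$. If $r_d\in[\frac14,\frac34]$, every $r_h$ is therefore at distance at least $Q^{-d}/4$ from $\{0,1\}$. By Lemma~\ref{lem:zigzag}, the value $B\ell_{i_h}(Qr_{h-1})=Br_h$ differs from every other $B\ell_i(Qr_{h-1})$ by at least $BQ^{-d}/4=2U$. Adding numbers of absolute value at most $U$ leaves it the $q$-th largest. So $v_h=Br_h+a_{c,h,i_h}$, and \eqref{eq:lookup} follows.

Suppose that $F(c,\xi)\ge0$ for all $c$. By \eqref{eq:lookup}, each address selects $d$ entries whose sum is within $1/(2k)$ of $S_c$. Since $\sum_cS_c=0$, the sum of all $kd$ entries is an integer of absolute value at most $1/2$. It is thus zero.

Conversely, let indices $i_{c,h}$ give a zero sum. For each $c$, start from $r_d=1/2$ and define $r_{h-1}\in(0,1)$ backwards by $\ell_{i_{c,h}}(Qr_{h-1})=r_h$. Then $Qr_{h-1}\in(i_{c,h},i_{c,h}+1)$. Set $\xi_c=r_0$. Choose the remaining variables so that $S_c=\sum_ha_{c,h,i_{c,h}}$ for $c<k$. The same equality then holds for $c=k$. Hence $F(c,\xi)=1$ for all $c$.

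Theorem~\ref{thm:real} now gives an instance with $(2d+3)+(2k-1)+3=2k+2d+5$ features. For finite $K$, take $m_1=2J$ and assign the addresses to the folds cyclically. The probes of each address then form a fraction at least $\lfloor K/k\rfloor/(2K)\ge1/(4k)$ of the data. For $K=\infty$, take $J$ probes per address, which gives the fraction $1/(k+1)$.

If a zero sum exists, some $\xi$ makes all scores positive. Otherwise, for every $\xi$, all probes of some address have negative score. The bounds on size and time follow from Theorem~\ref{thm:real}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Let $s,\eta,\Delta$ be as in Assumption~\ref{ass:gap}, and put
\[
b=\Bigl\lceil\frac{\ln(2/\varepsilon)}\eta\Bigr\rceil,\qquad
\gamma_\varepsilon=\frac s{70b},\qquad
p'=\min\{p,\lfloor n/2\rfloor\},\qquad
d=\Bigl\lfloor\frac{n/2-3}{3b+3}\Bigr\rfloor-4 .
\]
Choose $n_\varepsilon$ so that $n\ge n_\varepsilon$ implies $d\ge n/(13b)$, $p'\ge p/3$ and $\gamma_\varepsilon n\ge1$.

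\begin{proof}
Take a formula with $N$ variables and at most $\Delta N$ clauses. Repeat literals so that each clause has three. Let $\lambda=\lceil N/(p'd)\rceil$ and $Q=3^\lambda$. After adding unused variables, name the Boolean variables $X_{j,i}$, with $j\in[p']$ and $0\le i<d\lambda$.

\medskip\noindent\emph{Step one: encoding.}
For $\xi\in[0,1]^{p'}$, give the literal $X_{j,i}$ the value $6Z(3^i\xi_j)-3$, and give its negation the opposite value. The value of a clause is the largest value of its literals. Every $\xi$ defines an assignment, in which a variable is true when its value is positive. This assignment satisfies every clause of positive value.

Conversely, given an assignment $X_{j,i}\in\{0,1\}$, put $\xi_j=\sum_i2X_{j,i}3^{-i-1}$. Then $Z(3^i\xi_j)$ lies in $[0,1/3]$ if $X_{j,i}=0$ and in $[2/3,1]$ if $X_{j,i}=1$. So every true literal has value at least $1$.

\medskip\noindent\emph{Step two: the circuit.}
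The addresses are the ordered $b$-tuples of clauses, so $k\le(\Delta N)^b$. We compute
\[
F(c,\xi)=2\cdot(\text{smallest value of a clause in the tuple }c)-1 .
\]
Level $1$ has three gates with values $1$, $c$ and $c^2$. They are copied to each later level, so Lemma~\ref{lem:select} can always use nodes of the preceding level. The other gates are as follows.
\begin{itemize}
\item Level $2$ has one gate for each of the $3b$ literals of the tuple $c$. For a literal of $X_{j,i}$, it returns $\xi_j$.
\item Each of the next $d$ levels applies a map $r\mapsto Z(Pr)$ to each of these $3b$ values, using Lemma~\ref{lem:zigzag}. The factors $P\in\{1,3,\dots,3^\lambda\}$ depend on $c$, and their product for a literal of $X_{j,i}$ is $3^i$. By \eqref{eq:compose}, the result is $Z(3^i\xi_j)$.
\item One more level computes the $b$ clause values, and a last gate computes $F$.
\end{itemize}

There are at most $(d+4)(3b+3)\le n/2-3$ gates, so $g+p'+3\le n$. The reach is $2$, and $kQ\le\Phi=O(kQ)$. We can take $\Lambda=14Q$ in Lemma~\ref{lem:select}. The height is then at most an absolute constant times $k^2Q$.

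\medskip\noindent\emph{Step three: the instance.}
Apply Theorem~\ref{thm:real} in layout (ii), with $\lceil2/\varepsilon\rceil J$ probes for each address, and add zero features. The auxiliary points form a fraction at most $\varepsilon/2$ of the data. Since $m\ge kQ$, the height is at most an absolute constant times $m^2$. The common denominator is therefore $m^{O(1)}$.

If the formula is satisfiable, Step one gives a point $\xi$ with $F(c,\xi)\ge1$ for all $c$. Hence $E^*=0$.

Suppose that every assignment violates at least a fraction $\eta$ of the clauses, and fix any $\xi$. If $F(c,\xi)\ge0$, the assignment defined by $\xi$ satisfies all $b$ clauses of $c$. This happens for a fraction at most $(1-\eta)^b\le\varepsilon/2$ of the addresses. Hence $E^*\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

For fixed $n$ and $\varepsilon$, the length of the instance and the time to construct it are at most $3^{N/(p'd)}$ times a polynomial in $N$. Also, $p'd\ge np/(39b)$. An algorithm with exponent $\gamma_\varepsilon np\ge1$ would therefore separate the two cases in time $3^{39sN/70}$ times a polynomial in $N$. Since $3^{39/70}<2$, this contradicts Assumption~\ref{ass:gap}.
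\end{proof}

\end{document}
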